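# The Optimal Preconditioned AOR Method Has Spectral Radius Zero for Structurally Symmetric M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=(a_{ij})$ be a nonsingular M-matrix of order $n$ with unit diagonal. A much studied family of preconditioners for the AOR method has unit diagonal and off-diagonal entries $-\alpha_{ij}a_{ij}$, usually with $0\le\alpha_{ij}\le 1$. We determine the smallest attainable spectral radius when the upper bound on the parameters is removed and the zero pattern of $A$ is symmetric. It is zero. For the Jacobi method, and for every AOR method with $\omega=1$ and sufficiently small $|\gamma|$, some nonnegative preconditioner of the family gives the exact solution in at most $n$ steps. If the graph of $A$ also has a spanning tree which is not a star, then preconditioners supported on that tree give the Jacobi matrix every real characteristic polynomial of trace zero. This follows from a real, sparse analogue of Friedland's multiplicative inverse eigenvalue theorem. An example shows that, for the Jacobi method, symmetry of the pattern cannot be omitted. The results are existence theorems in exact arithmetic.

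*AMS Subject Classification:* 65F10, 65F08, 15A29.

*Keywords:* Preconditioner, AOR iterative method, M-matrix, Finite termination, Inverse eigenvalue problem.

## 1. Introduction

Let
$$Ax=b \tag{1.1}$$
be a linear system whose matrix $A=(a_{ij})\in\mathbb R^{n\times n}$ is a nonsingular M-matrix with unit diagonal. We write $A=I-B$, where $B=(b_{ij})=L+U\ge0$ and $L$, $U$ are strictly lower and upper triangular. We study the preconditioners
$$\tilde P=(\tilde p_{ij}),\qquad \tilde p_{ii}=1,\qquad \tilde p_{ij}=-\alpha_{ij}a_{ij}\quad(i\ne j). \tag{1.2}$$
Split $\tilde A=\tilde PA=\tilde D-\tilde L-\tilde U$ into its diagonal and strictly triangular parts. If $\tilde D$ is nonsingular, the AOR method [8] for $\tilde Ax=\tilde Pb$ has the iteration matrix
$$\tilde{\mathcal L}_{\gamma,\omega}=(\tilde D-\gamma\tilde L)^{-1}\big[(1-\omega)\tilde D+(\omega-\gamma)\tilde L+\omega\tilde U\big].$$
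The Jacobi matrix is $\tilde J=\tilde{\mathcal L}_{0,1}=I-\tilde D^{-1}\tilde A$.

The basic problem for this family is to choose the parameters so that $\rho(\tilde{\mathcal L}_{\gamma,\omega})$ is as small as possible. Particular choices were examined by Gunawardena, Jain and Snyder [7], Noutsos and Tzoumas [11] and many others. Wang and Song [16] treated general parameters in $[0,1]$. Salkuyeh, Hasani and Beik [14] proved that $I+L+U$ is at least as good as any other member with $\alpha_{ij}\in[0,1]$ that satisfies an additional inequality, for $0\le\gamma\le\omega\le1$. Song [15] gave comparison theorems which cover most of this literature.

These arguments use nonnegative matrices and require $\tilde A$ to be a Z-matrix. Kohno, Kotakemori, Niki and Usui [10] observed that parameters larger than one can give much faster convergence. Then $\tilde A$ is in general no longer a Z-matrix, and the comparison theorems do not tell us how much can be gained.

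In this paper we find the optimum for every M-matrix with a symmetric zero pattern. The matrix itself need not be symmetric. We prove that
$$\min_{\alpha_{ij}\ge0,\ \gamma,\ \omega}\rho(\tilde{\mathcal L}_{\gamma,\omega})=0,$$
and that the minimum is attained by the Jacobi method (Theorem 2.3). Thus a stationary one-step iteration, with a nonnegative preconditioner no denser than $A$, can always be made to terminate. When the graph has a spanning tree which is not a star, the whole spectrum of $\tilde J$ can be prescribed, subject only to being self-conjugate with zero sum (Theorem 2.2). For a nonsymmetric pattern, $\rho(\tilde J)$ can be bounded away from zero over all real parameters (Theorem 2.4).

The closest earlier result on termination that we know is due to Ishiwata and Muroya [9]. They obtain spectral radius zero for SOR on tridiagonal matrices, using one relaxation factor per row. Our problem is also a multiplicative inverse eigenvalue problem. Friedland [5] proved that if all principal minors of $A$ are nonzero, then $WA$ takes every spectrum as $W$ ranges over the *complex* diagonal matrices. Rosenthal and Wang [13] extended this to varieties of multipliers over algebraically closed fields, and remarked that the real case seems much more complicated. Greenbaum and Rodrigue [6] optimized symmetric preconditioners of a given pattern numerically. When $A$ is symmetric positive definite, however, no real symmetric $W\ne A^{-1}$ makes $I-WA$ nilpotent, because $WA$ is diagonalizable. Our Theorem 2.1 gives real multipliers with $3n-2$ nonzero entries and needs no genericity assumption.

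Three ideas in the proof are borrowed. Passing from one nondegenerate nilpotent matrix to all spectra is the nilpotent-Jacobian method of Drew, Johnson, Olesky and van den Driessche [2]. Adding rows on successively smaller scales goes back to Fisher and Fuller [3]. Linearizing at a singular pencil is familiar from real pole placement [4, 12]. The main work here is to construct the nilpotent matrix for every M-matrix and every admissible tree, with the required signs.

We use the following notation. We write $X\ge0$ and $X\gg0$ for entrywise nonnegativity and positivity. The submatrix with rows in $S$ and columns in $C$ is $A_{SC}$, and $A_S=A_{SS}$. The unit vectors are $e_i$.

**Definition 1.1.** An *M-matrix* is a nonsingular matrix with nonpositive off-diagonal entries and nonnegative inverse. A matrix is *structurally symmetric* if $a_{ij}\ne0$ implies $a_{ji}\ne0$.

**Definition 1.2.** A tree $T$ on $\{1,\dots,n\}$ is *admissible* for $A$ if $a_{ij}a_{ji}\neq0$ for each of its edges and it contains a path on four vertices, that is, it is not a star.

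**Lemma 1.1** [1, Chapter 6]. *Principal submatrices and Schur complements of an M-matrix are M-matrices, and its principal minors are positive. The inverse of an irreducible M-matrix is positive.*

Section 2 contains the theorems and their proofs. Section 3 gives examples, and Section 4 lists the questions that remain.

## 2. Main results

Up to Theorem 2.2 we fix an admissible tree $T$ and write $i\sim j$ for its edges. A set $S$ is *connected* if it induces a subtree. For such a set, Lemma 1.1 gives $\Gamma_S:=A_S^{-1}\gg0$. We also have $\delta_{ij}:=1-b_{ij}b_{ji}>0$.

Let $\mathcal X_S$ be the space of real matrices $X$ indexed by $S$ whose off-diagonal entries are supported on the edges of $T$ and which satisfy
$$x_{ii}=\sum_{j\ne i}x_{ij}b_{ji}\qquad(i\in S).$$
This condition says that $XA_S$ has zero diagonal. Extension by zeros embeds $\mathcal X_S$ in $\mathcal X_{S'}$ when $S\subset S'$. With $m=|S|$, define $c_k$ by
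$$\det(\lambda I+XA_S)=\sum_{k=0}^m c_k(X)\lambda^{m-k}.$$
Then $c_1=0$ on $\mathcal X_S$.

**Definition 2.1.** Let $S$ be connected and $m\ge4$. A *seed* on $S$ is a matrix $X\in\mathcal X_S$ such that

(a) $c_2(X)=\dots=c_m(X)=0$;

(b) the differentials $dc_2,\dots,dc_m$ at $X$ are linearly independent on $\mathcal X_S$;

(c) for each $i\in S$, the entries $x_{ij}$ with $j\sim i$, $j\in S$, are nonzero and have the same sign.

Since $c_m=\det X\det A_S$ has nonzero differential, a seed has rank $m-1$. Let $u$ and $v$ be its left and right null vectors. The adjugate of $X$ is a nonzero multiple of $vu^T$, so $dc_m(Y)$ is a fixed nonzero multiple of $u^TYv$. Moreover, $c_{m-1}=\operatorname{tr}\operatorname{adj}(XA_S)=0$ gives $u^T\Gamma_Sv=0$.

We shall construct a seed on the whole tree by adding one or two vertices at a time. Let $X$ be a seed on $S$, and let $S'=S\cup C$ be connected, where $C$ consists of $d$ new vertices. Put
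$$M=A_C-B_{CS}\Gamma_SB_{SC},\qquad h=B_{CS}\Gamma_Sv,\qquad \nu^T=u^T\Gamma_SB_{SC},$$
$$E=\begin{pmatrix}u&0\\0&I_d\end{pmatrix},\qquad F=\begin{pmatrix}v&0\\0&I_d\end{pmatrix}.$$
The columns of $E$ and $F$ are indexed by $\{0\}\cup C$. Block inversion and $u^T\Gamma_Sv=0$ give
$$G:=E^T\Gamma_{S'}F=\begin{pmatrix}\nu^T\\ I_d\end{pmatrix}M^{-1}\begin{pmatrix}h&I_d\end{pmatrix}. \tag{2.1}$$
For any vector $\hat u=(\hat u_0,\hat u_C)$, block inversion also gives
$$(E\hat u)^T\Gamma_{S'}=\hat u_0\,(u^T\Gamma_S,\ 0)+\eta^T(B_{CS}\Gamma_S,\ I_d),\qquad \eta^T=(\hat u_0\nu+\hat u_C)^TM^{-1}. \tag{2.2}$$
The matrix $G$ has order $d+1$ and rank $d$. Hence
$$\Phi(Z)=\det(sG+Z)$$
maps the space $\mathcal Z=E^T\mathcal X_{S'}F$ into the real polynomials in $s$ of degree at most $d$. The entry $z_{00}$ is a free coordinate on $\mathcal Z$, because $dc_m\ne0$.

**Lemma 2.1.** *Suppose that $Z\in\mathcal Z$, $\Phi(Z)=0$, and the differential of $\Phi$ at $Z$ is onto. Then $Z$ has rank $d$; let $\hat u,\hat v$ be its left and right null vectors. There is a smooth curve $Y(\varepsilon)$ in $\mathcal X_{S'}$ with $E^TY(0)F=Z$ such that $X+\varepsilon Y(\varepsilon)$ satisfies (a) and (b) on $S'$ for all small $\varepsilon\ne0$. Its null vectors, suitably scaled, tend to $E\hat u$ and $F\hat v$ as $\varepsilon\to0$.*

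**Proof.** The constant term $\det Z$ of $\Phi$ vanishes and has nonzero differential, so $Z$ has rank $d$.

For $Y\in\mathcal X_{S'}$, the polynomial $c_k(X+\varepsilon Y)$ is divisible by $\varepsilon$ when $2\le k<m$. Since $X$ has rank $m-1$, it is divisible by $\varepsilon^{k-m+1}$ when $k\ge m$. Denote the quotients by $\varphi_k(\varepsilon,Y)$. Then
$$\det\big(\varepsilon sI+(X+\varepsilon Y)A_{S'}\big)=\varepsilon^{d+1}\sum_{k=m}^{m+d}\varphi_k(0,Y)s^{m+d-k}+O(\varepsilon^{d+2}).$$
The left side equals $\det A_{S'}\det(X+\varepsilon(s\Gamma_{S'}+Y))$. The columns of $E$ and $F$ are bases of the null spaces of the extended matrix $X$. The left side is therefore also $\kappa\varepsilon^{d+1}\Phi(E^TYF)+O(\varepsilon^{d+2})$, with a constant $\kappa\ne0$. So $\varphi_m(0,Y),\dots,\varphi_{m+d}(0,Y)$ are the coefficients of $\kappa\Phi(E^TYF)$.

The functions $\varphi_2(0,\cdot),\dots,\varphi_{m-1}(0,\cdot)$ are linear. By (b) they are independent on the subspace $\{Y\in\mathcal X_S:u^TYv=0\}$, on which $E^TYF=0$. We can thus choose $Y(0)$ with $E^TY(0)F=Z$ at which all the $\varphi_k(0,\cdot)$ vanish and have independent differentials. The implicit function theorem gives $Y(\varepsilon)$. For $\varepsilon\neq0$ the $c_k$ are nonzero multiples of the $\varphi_k$, which proves (a) and (b).

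Any limit of unit right null vectors is annihilated by $X$, so it has the form $Fz$. These null vectors are also annihilated by $E^TY(\varepsilon)$, because $E^TX=0$. Hence $Zz=0$. The argument for left null vectors is the same. $\Box$

We next fix the order in which the vertices are added. Relabel them so that a longest path of $T$ begins with $4,3,2,1$; in particular, $4$ is a leaf. Declare $(2,1)$ and $(3,4)$ to be *pairs*. As long as some unused vertex $p$ is adjacent to a used vertex and is not a leaf of $T$, choose an unused neighbour $q$ of $p$ and form the pair $(p,q)$. We call $p$ its *centre*. The vertices left at the end are leaves adjacent to paired vertices. We call them *singles*, and a single belongs to the pair containing its neighbour.

Let $\mathcal V\subset\mathbb R^n$ be the subspace defined by
$$t_p+b_{pq}t_q=0\ \text{ for each pair }(p,q),\qquad t_j+b_{jk}t_k=0\ \text{ for each single }k\sim j.$$
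Its elements are determined by their values at the centres, and these values are arbitrary. No coordinate vanishes identically on $\mathcal V$. Let $\mathcal V_S$ be the space of restrictions to $S$.

For an edge $p\sim q$ in a connected set $S$, put $f_{pq}=e_q/b_{pq}-e_p$. The identity $\Gamma_S=I+\Gamma_SB_S$ gives
$$b_{pq}\,\Gamma_Sf_{pq}=e_q+\sum_{i\in S\setminus\{p\}}b_{iq}\Gamma_Se_i. \tag{2.3}$$
This vector is nonnegative and is positive at $q$. It is positive everywhere if $q$ has a second neighbour in $S$.

**Lemma 2.2.** *There is a chain of connected sets from $\{1,2,3,4\}$ to $\{1,\dots,n\}$ in which every step $S\subset S'$ has one of the following forms.*

(I) *A single $k$ is added, and $(\Gamma_{S'}t)_k\ne0$ for some $t\in\mathcal V_{S'}$.*

(II) *A pair $(p,q)$ with $p\sim j\in S$ is added, and some $t\in\mathcal V_S$ satisfies $\Gamma_St\ge0$ and $(\Gamma_St)_j>0$.*

**Proof.** For a pair $\pi=(p,q)$, let $t^\pi\in\mathcal V$ equal $-1$ at $p$ and $0$ at the other centres. We use the same symbol for its restrictions. Suppose that a connected set $S$ contains $\pi$ and exactly one of its singles, say $k$. On $S$ we have $t^\pi=f_{pq}+e_k/b_{pk}$ if $k\sim p$, and $t^\pi=-e_p-f_{qk}/b_{pq}$ if $k\sim q$. By (2.3),
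$$\Gamma_St^\pi\gg0\quad\text{or}\quad-\Gamma_St^\pi\gg0. \tag{2.4}$$

We first order the singles, supposing that all pairs are already present. Treat them pair by pair, beginning with $(2,1)$. Let $S$ be the set present before the singles of $\pi$ are added, and let $N$ be a nonempty set of these singles. The vector $\Gamma_{S\cup N}t^\pi$ cannot vanish on all of $N$. Otherwise, for $k\in N$, its restriction to $S\cup\{k\}$ would equal $\Gamma_{S\cup\{k\}}t^\pi$ and would have a zero entry, contrary to (2.4). Start with $N$ equal to all the singles of $\pi$. Put last an element at which this vector is nonzero, remove it from $N$, and repeat. In the resulting order every step satisfies (I).

It remains to add the pairs other than $(2,1)$ and $(3,4)$. If there are any, then $1$ is not a leaf, by the choice of a longest path. There are two cases.

If a further pair is attached at $1$, add it first, and then add the others in their order of construction. By (2.3), the vector $t=f_{21}$ satisfies (II) at every step.

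Otherwise the pair $(2,1)$ has a single. Move its first single to the very beginning of the chain, and then add the pairs. By (2.4), one of $\pm t^{(2,1)}$ satisfies (I) for that single and (II) for all the pairs. The sets to which the later singles are added are unchanged. $\Box$

We prove the following statement by induction along this chain.

> $\mathcal H(S)$: Let finitely many linear forms $\ell$ be given, none of them identically zero on $\mathcal V_S$. Let finitely many vectors $g\ge0$ in $\mathbb R^S$ be given, each positive at some vertex which is not a leaf of $T$. Then there is a seed on $S$ such that $u$ has no zero entry, $\ell(v)\ne0$ for every given $\ell$, and $u^T\Gamma_Sg\ne0$ for every given $g$.

**Lemma 2.3.** *$\mathcal H(S)$ holds for $S=\{1,2,3,4\}$.*

**Proof.** For $\beta>0$, put $v=f_{21}+\beta f_{34}$ and $\xi=\Gamma_Sv$. By (2.3), $\xi_1,\xi_4>0$. Define $X^*\in\mathcal X_S$ by
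$$x_{12}=x_{43}=1,\quad x_{21}=\beta+b_{32},\quad x_{23}=\frac{\delta_{12}}{b_{21}},\quad x_{32}=\frac{\beta\delta_{34}}{b_{34}},\quad x_{34}=1+b_{23}\beta .$$
Since $(X^*v)_i=\sum_{j\neq i}x_{ij}(v_j+b_{ji}v_i)$, we have $X^*v=0$. The matrix $X^*$ is tridiagonal with positive off-diagonal entries. It therefore has rank $3$ and becomes symmetric after a positive scaling of its rows. As $v$ has no zero entry, neither has the left null vector $u^*$.

The matrix $K=X^*A_S$ has zero diagonal, $k_{24}<0$, and
$$k_{21}=x_{21}\delta_{12}-x_{23}(b_{31}+b_{32}b_{21}),\qquad k_{23}=x_{23}\delta_{23}-x_{21}(b_{13}+b_{12}b_{23}),$$
$$k_{32}=x_{32}\delta_{23}-x_{34}(b_{42}+b_{43}b_{32}).$$
None of these three expressions vanishes identically in $\beta$. Fix $\beta>0$ so that they, and all the given values $\ell(v)$, are nonzero.

For $u\in\mathbb R^4$ without zero entries, put $X(u)=\operatorname{diag}(u_i^*/u_i)X^*$. This matrix satisfies (c) and has null vectors $u$ and $v$. Also $c_4=0$. Since $\operatorname{adj}K$ is a nonzero multiple of $\xi u^{*T}$, there is a constant $\kappa\ne0$ with
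$$c_3=\frac{\kappa\,u^T\xi}{u_1u_2u_3u_4},\qquad c_2=\frac{-\phi(u)}{u_1u_2u_3u_4},\qquad \phi(u)=\sum_{i<j}u_i^*u_j^*k_{ij}k_{ji}\prod_{l\ne i,j}u_l .$$

Consider the conic $\phi=0$ in the real projective plane $\{u^T\xi=0\}$. The point $z=(\xi_4,0,0,-\xi_1)$ lies in this plane, and $\phi(z)\ne0$ because $k_{23}k_{32}\ne0$. Each row $K_i$ of $K$ lies in the plane. It also lies on the conic, because $k_{ii}=0$ gives
$$\phi(K_i)=u_i^*\Big(\prod_{l\ne i}k_{il}\Big)\sum_ju_j^*k_{ji}=0 .$$
The only linear relation among the four rows is given by $u^*$, so no three of these points are collinear.

If $K_2$ were a singular point of the conic, the conic would contain the three distinct lines joining $K_2$ to the other rows, which is impossible. So the conic is a smooth real arc near $K_2$. This arc is not contained in the line $u_2=0$, since that line passes through $z$. The other three coordinates of $K_2$ are nonzero. Hence the conic has smooth points $u$ without zero entries arbitrarily close to $K_2$.

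At such a point (a) holds. The differentials of $c_2$ and $c_3$ are independent along the family $X(u)$, on which $c_4$ vanishes identically. Further, $dc_4\ne0$, because the derivative of $u^TXv$ with respect to $x_{21}$ is $u_2\delta_{12}/b_{21}\ne0$. This proves (b).

Finally, as $u\to K_2$, the vector $u^T\Gamma_S$ tends to the second row of $X^*$. That row is positive at $1,2,3$ and zero at the leaf $4$. So $u^T\Gamma_Sg>0$ for all the given $g$ once $u$ is close enough to $K_2$. $\Box$

In the next two lemmas, the new off-diagonal entries of $X+\varepsilon Y(\varepsilon)$ are $\varepsilon(y_{il}+o(1))$, where the numbers $y_{il}$ can be read off from $Z$. Exactly one of them lies in an old row. Suppose that they are all nonzero and have a single sign within each new row. Then (c) holds for small $\varepsilon$ of the appropriate sign. By the last assertion of Lemma 2.1, it then suffices to check the inequalities in $\mathcal H(S')$ for $E\hat u$ and $F\hat v$.

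**Lemma 2.4.** *In a step of type (I), $\mathcal H(S)$ implies $\mathcal H(S')$.*

**Proof.** Let $k\sim j\in S$. Here $M,h,\nu$ are scalars. For $v\in\mathbb R^S$ write $v'=(v,-v_j/b_{jk})$. Then $\mathcal V_{S'}=\{v':v\in\mathcal V_S\}$ and
$$(\Gamma_{S'}v')_k=(h-v_j/b_{jk})/M.$$
By (I), the linear form $v_j-b_{jk}h$ in $v$ is not identically zero on $\mathcal V_S$. The vector $B_{Sk}$ is positive at $j$, which is not a leaf. The restrictions $g_S$ of the given vectors are also allowed in $\mathcal H(S)$, because $k$ is a leaf. So we can choose a seed on $S$ with $u$ free of zeros and
$$v_j\ne b_{jk}h,\qquad\nu\ne0,\qquad\ell(v')\ne0,\qquad u^T\Gamma_Sg_S\ne0$$
for all the given $\ell$ and $g$.

The rows of an element of $\mathcal Z$ are $Z_0=(z_{00},u_jy_{jk})$, which is arbitrary, and $Z_k=y_{kj}(v_j,b_{jk})$. By (2.1),
$$\Phi(Z)=\det\begin{pmatrix}Z_0-\nu Z_k\\ sM^{-1}(h,1)+Z_k\end{pmatrix}.$$
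Take $y_{kj}=1$ and $Z_0=\nu Z_k$. Then $\Phi(Z)=0$ and $y_{jk}\ne0$. The derivative with respect to $Z_0$ is onto, since $(h,1)$ and $(v_j,b_{jk})$ are independent. Thus Lemma 2.1 applies, with $\hat u=(1,-\nu)$ and $F\hat v=v'$. The vector $E\hat u$ has no zero entry, and (2.2) gives $(E\hat u)^T\Gamma_{S'}g=u^T\Gamma_Sg_S\ne0$. $\Box$

**Lemma 2.5.** *In a step of type (II), $\mathcal H(S)$ implies $\mathcal H(S')$.*

**Proof.** Let $C=(p,q)$, $p\sim j\in S$, and $\delta=\delta_{pq}$. The M-matrix $M$ satisfies $m_{pq}\le-b_{pq}$, $m_{qp}<0$ and $m_{qq}\le1$. In particular, $M^{-1}\gg0$.

*Choice of the seed on $S$.* By (II), the linear forms
$$H=h_p+b_{pq}h_q,\qquad H'=b_{qp}h_p+h_q$$
in $v$ are not identically zero on $\mathcal V_S$. The nonnegative vectors $B_{Sp}$ and $B_{SC}M^{-1}e_q$ are positive at the non-leaf $j$. By $\mathcal H(S)$, we can choose a seed with $u$ free of zeros and
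$$v_j,\quad H,\quad H',\quad\nu_p,\quad\nu^TM^{-1}e_q\quad\text{all nonzero}. \tag{2.5}$$
We have $\mathcal V_{S'}=\mathcal V_S\oplus\mathbb Rf_{pq}$. So we may also require $\ell(v,0,0)\ne0$ for each given $\ell$ with $\ell(f_{pq})=0$.

*A family of singular pencils.* The rows of an element of $\mathcal Z$ vary independently and have the form
$$Z_0=(z_{00},u_jy_{jp},0),\qquad Z_p=y_{pj}(v_j,b_{jp},0)+y_{pq}(0,b_{qp},1),\qquad Z_q=y_{qp}(0,1,b_{pq}).$$
The right and left null vectors of $G$ are $r=(1,-h_p,-h_q)^T$ and $l=(1,-\nu_p,-\nu_q)^T$. For a real parameter $\theta$, put
$$\hat v=(1,\theta,-\theta/b_{pq})^T,\qquad \psi=M^{-1}\begin{pmatrix}h_p+\theta\\h_q-\theta/b_{pq}\end{pmatrix},$$
$$w=v_j+b_{jp}\theta,\qquad\Delta=\delta v_j(\theta+h_p)-wH .$$
Then $G\hat v=(\nu^T\psi,\psi_p,\psi_q)^T$.

Since $H\ne0$, the vector $\psi$ runs through a line which misses the origin. Hence none of $\psi_p,\psi_q,\nu^T\psi$ vanishes identically. Nor does $\Delta$, because $\Delta(0)=-b_{pq}v_jH'$. From now on we exclude the finitely many zeros of these four functions and of $\theta$, $\theta+h_p$ and $w$, except when evaluating or taking limits of rational functions of $\theta$.

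Define $Z\in\mathcal Z$ by
$$Z_0=\frac{\nu^T\psi}{\theta+h_p}(\theta,-1,0),\qquad y_{pj}=\frac{\delta\theta\psi_p}{\Delta},\qquad y_{pq}=\frac{b_{pq}w\psi_p}{\Delta},\qquad y_{qp}=-\frac{\psi_q}{H}.$$
Substitution, using $b_{pq}H'=H-\delta h_p$, gives
$$Z\hat v=0,\qquad Zr=G\hat v . \tag{2.6}$$
Thus $(sG+Z)(\hat v-sr)=0$, and so $\Phi(Z)=0$. The rows $Z_0$ and $Z_q$ are independent, so $Z$ has rank $2$. Its left null vector is
$$\hat u=\Big(-\frac{\delta v_j(\theta+h_p)}{\nu^T\psi},\ \frac{\Delta}{\psi_p},\ \frac{wH}{\psi_q}\Big)^T. \tag{2.7}$$
Indeed, the three terms of $\hat u^TZ$ are $\delta v_j(-\theta,1,0)$, then $\delta\theta(v_j,b_{jp},0)+b_{pq}w(0,b_{qp},1)$, and $-w(0,1,b_{pq})$. Their sum is zero. Note that $E\hat u$ has no zero entry.

*Choice of $\theta$.* We claim that, apart from finitely many $\theta$, the vectors $\hat u$ and $l$ are independent and $(E\hat u)^T\Gamma_{S'}g\ne0$ for every given $g$. These are nonvanishing conditions on rational functions of $\theta$, so it suffices to show that none of them fails identically.

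We have $b_{pq}|m_{qp}|\le|m_{pq}m_{qp}|<m_{pp}m_{qq}\le m_{pp}$. This shows that $\psi_q$ has nonzero slope, so it has a zero $\theta^*$. At $\theta^*$, both $\psi_p$ and $\nu^T\psi=\nu_p\psi_p$ are nonzero. At $\theta=-h_p$ we have $\psi=(H/b_{pq})M^{-1}e_q$, so $\psi_p,\psi_q,\nu^T\psi$ are all nonzero there by (2.5). In particular $\theta^*\ne-h_p$, and $w$ cannot vanish at both points.

Suppose first that $w(\theta^*)\ne0$. By (2.7), the direction of $\hat u$ tends to $(0,0,1)$ as $\theta\to\theta^*$. This vector is independent of $l$, and $(\Gamma_{S'}g)_q>0$. The claim follows.

Suppose next that $w(-h_p)\ne0$. At $\theta=-h_p$ we have $\hat u_0=0$, $\hat u_C\ne0$ and $\hat u_C^T\psi=0$. So $\hat u$ is independent of $l$, and the vector $\eta$ in (2.2) is a nonzero multiple of $e_p$. Hence $(E\hat u)^T\Gamma_{S'}$ is a nonzero multiple of $(B_{pS}\Gamma_S,1,0)$, which is positive except at $q$. This proves the claim unless $g$ is a multiple of $e_q$.

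For $g=e_q$, the quantity in question is $\eta_q$. Whenever $\hat u$ and $l$ are independent we have $\eta\ne0$, while (2.6) gives
$$0=\hat u^TG\hat v=\eta_p(h_p+\theta)+\eta_q(h_q-\theta/b_{pq}).$$
Since $\theta\ne-h_p$, this forces $\eta_q\ne0$. The claim is proved.

Each $\ell(F\hat v)=\ell(v,0,0)-\theta\ell(f_{pq})$ vanishes for at most one $\theta$. Fix $\theta$ outside all the exceptional sets, and so large that $\theta w>0$. Then $y_{jp},y_{pj},y_{pq},y_{qp}$ are nonzero, and $y_{pj}$ and $y_{pq}$ have the same sign.

*Surjectivity of the differential.* The vectors $\hat v$ and $r$ are independent, since $Z_q\hat v=0$ and $Z_qr\ne0$. Therefore
$$\operatorname{adj}(sG+Z)=(\hat v-sr)\,\sigma(s)^T,$$
where $\sigma$ is a polynomial vector of degree at most one. Both $Z$ and $G$ have rank $2$. So the constant and linear coefficients of $\sigma$ are nonzero multiples of $\hat u$ and $l$, respectively. It follows that $\sigma_0$ has degree one and has a root $s_0\ne0$. Since $\hat u$ and $l$ are independent, $\sigma_i(s_0)\ne0$ for some $i\in\{p,q\}$.

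Now
$$d\Phi(\dot Z)=\sigma(s)^T\dot Z(\hat v-sr).$$
Variations of the row $Z_0$ give the span of $(1-s)\sigma_0$ and $(\theta+sh_p)\sigma_0$. As $\theta\ne-h_p$, this span consists of all polynomials of degree at most two that vanish at $s_0$. Scaling the row $Z_i$ gives $-s\psi_i\sigma_i(s)$, which does not vanish at $s_0$. Thus $d\Phi$ is onto, and Lemma 2.1 completes the proof. $\Box$

We can now prove the real inverse eigenvalue theorem.

**Theorem 2.1.** *Let $A$ be an M-matrix of order $n$ with unit diagonal, and let $T$ be an admissible tree. For every real monic polynomial $f$ of degree $n$ there is a real matrix $W$ with the following properties.*

(i) *The nonzero entries of $W$ are exactly the diagonal entries and the entries $w_{ij}$ with $i\sim j$.*

(ii) *The nonzero entries in each row of $W$ have the same sign.*

(iii) *$WA$ has constant diagonal and characteristic polynomial $f$.*

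**Proof.** By Lemmas 2.2–2.5 there is a seed $X$ on $\{1,\dots,n\}$. Write $(-1)^nf(-\lambda)=\sum_kf_k\lambda^{n-k}$ and $\tau=f_1/n$. Consider the equations
$$c_k(X'+\varepsilon\tau I)=\varepsilon^kf_k,\qquad k=2,\dots,n, \tag{2.8}$$
for $X'\in\mathcal X_{\{1,\dots,n\}}$. At $\varepsilon=0$ they have the solution $X$, where their Jacobian has full rank. So for small $\varepsilon>0$ they have a solution $X'$ close to $X$, at which the Jacobian still has full rank.

Put $W=\tau I+X'/\varepsilon$. All diagonal entries of $WA$ equal $\tau$, so $c_1(W)=f_1$. By (2.8), $c_k(W)=f_k$ for $k\ge2$. This proves (iii). The diagonal entry $x_{ii}=\sum_{j\ne i}x_{ij}b_{ji}$ has the common sign of the off-diagonal entries of its row. So (i) and (ii) follow from (c) when $\varepsilon$ is small. $\Box$

**Theorem 2.2.** *Let $A$ and $T$ be as in Theorem 2.1, and let $f$ be a real monic polynomial of degree $n$ whose roots sum to zero. There are parameters $\alpha_{ij}$, positive for $i\sim j$ and zero otherwise, such that $\tilde D$ is nonsingular and $\det(\lambda I-\tilde J)=f(\lambda)$. The preconditioner is nonsingular if $f(1)\ne0$.*

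**Proof.** Apply Theorem 2.1 to $(-1)^nf(1-\lambda)$. Its roots sum to $n$, so $WA$ has unit diagonal. Let $D_W$ be the diagonal part of $W$, and put $\tilde P=D_W^{-1}W$. By (i) and (ii), this matrix has the form (1.2), with parameters as stated. We have $\tilde D=D_W^{-1}$, and hence $\tilde J=I-WA$, which has characteristic polynomial $f$. Finally, $\det W\det A=f(1)$. $\Box$

**Theorem 2.3.** *Let $A$ be a structurally symmetric M-matrix of order $n$ with unit diagonal. There is $\gamma_0=\gamma_0(A)>0$ with the following property. For every $|\gamma|<\gamma_0$ there are parameters $\alpha_{ij}\ge0$ such that $\tilde P$ and $\tilde D$ are nonsingular and*
$$\tilde{\mathcal L}_{\gamma,1}^{\,n}=0 .$$
*In particular, for suitable nonnegative parameters, the preconditioned Jacobi method solves (1.1) exactly in at most $n$ steps, for every right-hand side and every initial vector.*

**Proof.** The connected components of the graph of $A$ can be treated separately, so assume that the graph is connected. Let $J_L$ and $J_U$ be the strictly triangular parts of $\tilde J$, in the original ordering of the unknowns. The polynomial $\det(I-yJ_L-zJ_U)$ equals $1$ when $y=0$ and when $z=0$. It therefore has the form $1+yzR(y,z)$, where $R$ has total degree at most $n-2$. Also,
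$$\det(I-z\tilde{\mathcal L}_{\gamma,1})=\det\big(I-(\gamma+(1-\gamma)z)J_L-zJ_U\big).$$
So $\tilde{\mathcal L}_{\gamma,1}$ is nilpotent if the $n-1$ coefficients of $R(\gamma+(1-\gamma)z,z)$, as a polynomial in $z$, vanish.

If the graph contains a path on four vertices, extend it to a spanning tree. This tree is admissible, and Theorem 2.2 with $f=\lambda^n$ solves the $n-1$ equations for $\gamma=0$. For $\gamma=0$ the coefficients are related to $c_2(W),\dots,c_n(W)$ by an invertible affine map. Their Jacobian with respect to $X'$ therefore has full rank, as noted after (2.8). By the implicit function theorem, the equations have a nearby solution for every small $|\gamma|$. Properties (i) and (ii) persist, so the parameters remain nonnegative.

Otherwise the graph is a triangle or a star, possibly with only one or two vertices. For a triangle, let $\tilde P$ be $A^{-1}\gg0$ with its rows scaled to give unit diagonal. Then $\tilde J=0$. For a star with centre $c$, take $\alpha_{cj}=1$ for all $j\neq c$ and all other parameters zero. Row $c$ of $\tilde A$ becomes $(\det A)e_c^T$, so the directed graph of $\tilde J$ has no cycle. In both cases $R=0$.

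In every case $(\tilde D-\gamma\tilde L)^{-1}\tilde PA=I-\tilde{\mathcal L}_{\gamma,1}$ is nonsingular, and hence so is $\tilde P$. $\Box$

**Remark 2.1.** The number of steps cannot be $o(n)$ in general. If $A$ is irreducible and $\tilde J^k=0$, then
$$0\ll A^{-1}=\sum_{i<k}\tilde J^i\tilde D^{-1}\tilde P.$$
Any two vertices are therefore at distance at most $2k-1$. For a tridiagonal matrix this gives $k\ge n/2$.

**Remark 2.2.** In Theorem 2.2 we have $1-\sum_{j\ne i}\alpha_{ij}a_{ij}a_{ji}=1/w_{ii}=O(\varepsilon)$. So the parameters stay bounded as $\varepsilon\to0$, but the diagonal of $\tilde A$ is small and $\|\tilde J\|$ is large. The error may grow greatly before it vanishes, and we make no claim of numerical stability.

The last theorem shows that the assumption on the pattern cannot be dropped for the Jacobi method.

**Theorem 2.4.** *There is an irreducible M-matrix of order $56$ with unit diagonal for which*
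$$\inf_{\alpha_{ij}\in\mathbb R}\rho(\tilde J)>0.$$

**Proof.** Take three vertices $1,2,3$. Join each ordered pair $(i,j)$ of distinct vertices by a directed path of length $n_{ij}$ with new interior vertices, where
$$n_{12}=n_{23}=1,\quad n_{21}=2,\quad n_{32}=6,\quad n_{13}=11,\quad n_{31}=38.$$
Give the first arc of each path weight $1/4$ and all other arcs weight $1$. Let $B$ be the weighted adjacency matrix, which has order $56$. The graph has five cycles:

| Cycle | $C_1$ | $C_2$ | $C_3$ | $C_4$ | $C_5$ |
|---|---|---|---|---|---|
| Route | $1,2,1$ | $2,3,2$ | $1,3,2,1$ | $1,2,3,1$ | $1,3,1$ |
| Length | $3$ | $7$ | $19$ | $40$ | $49$ |
| Weight | $1/16$ | $1/16$ | $1/64$ | $1/64$ | $1/16$ |

Any two cycles meet, and their weights sum to less than one. So $\det(I-zB)$ has no zero with $|z|\le1$, and $A=I-B$ is an M-matrix.

Write $\tilde P=I+Q$. There is no cycle of length two, so $\tilde D=I$ and $\tilde J=B-Q+QB$. Each term of degree $k$ in the expansion of $\det(I-z\tilde J)$ comes from closed walks in the graph of total length at most $2k$.

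Suppose that $\rho(\tilde J)\to0$ along a sequence of parameters. Then $\det(I-z\tilde J)\to1$ coefficientwise. Let $V_i$ be the vertex set of $C_1\cup\dots\cup C_i$ for $i=1,\dots,4$. These sets have $3,9,19$ and $56$ elements. Every cycle through a vertex outside $V_i$ has length greater than $2|V_i|$. The terms of degree at most $|V_i|$ therefore add up to the corresponding determinant for the pair $A_{V_i},Q_{V_i}$. Evaluating that determinant at $z=1$ gives
$$\det(I+Q_{V_i})\det(I-B_{V_i})\to1\qquad(i=1,\dots,4).$$

The four values of $\det(I-B_{V_i})$ are $15/16$, $7/8$, $55/64$ and $25/32$. Let $t_i$ be the product of the entries of $Q$ along $C_i$, multiplied by $(-1)^{|C_i|-1}$. Since any two cycles meet, $\det(I+Q_{V_i})$ is $1$ plus the sum of the $t$'s over the cycles in $V_i$. We obtain
$$t_1\to\frac1{15},\qquad t_2\to\frac8{105},\qquad t_3\to\frac8{385},\qquad t_4+t_5\to\frac{32}{275}.$$
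Both $\{C_3,C_4\}$ and $\{C_1,C_2,C_5\}$ cover every arc exactly once, so $t_3t_4=-t_1t_2t_5$. Since $t_3/(t_1t_2)\to45/11$, it follows that $t_4\to-16/425$.

Now consider the coefficient of $z^{20}$. A term contributing to it must involve a vertex outside $V_3$, so it must traverse $C_4$ in twenty double steps. There are two ways to do this. The coefficient is thus $-(x+y)$, where the two products satisfy
$$xy=-t_4/64\to1/1700.$$
As $(x+y)^2\ge4xy$, this coefficient does not tend to zero. This is a contradiction. $\Box$

## 3. Numerical examples

**Example 1.** Let $A=\operatorname{tridiag}(-\frac12,1,-\frac12)$ have order $4$, and take
$$\alpha_{12}=\alpha_{43}=\tfrac23,\qquad\alpha_{21}=\alpha_{34}=\tfrac32,\qquad\alpha_{23}=\alpha_{32}=1.$$
In exact arithmetic,
$$\tilde A=\begin{pmatrix}\frac56&-\frac16&-\frac16&0\\[2pt] \frac14&\frac38&0&-\frac14\\[2pt] -\frac14&0&\frac38&\frac14\\[2pt] 0&-\frac16&-\frac16&\frac56\end{pmatrix},\qquad
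\tilde J=\begin{pmatrix}0&\frac15&\frac15&0\\[2pt] -\frac23&0&0&\frac23\\[2pt] \frac23&0&0&-\frac23\\[2pt] 0&\frac15&\frac15&0\end{pmatrix}.$$
We have $\tilde J^2=0$, so the lower bound of Remark 2.1 is attained. The Jacobi spectral radii are as follows.

| Preconditioner | $I$ | $I+L+U$ | $\tilde P$ above |
|---|---|---|---|
| Spectral radius | $\cos(\pi/5)\approx0.809$ | $1/\sqrt6\approx0.408$ | $0$ |

**Example 2.** The first test problem of [14] is a five-point discretization of $-\Delta u+u_x+2u_y=f$ on an $N\times N$ grid. For $N\ge2$ its matrix is a nonsymmetric but structurally symmetric M-matrix. The path that runs through the grid rows in alternating directions is an admissible tree. By Theorem 2.2, for every $N\ge2$ there is a nonnegative preconditioner (1.2), with at most two off-diagonal entries per row, for which $\rho(\tilde J)=0$. For comparison, the smallest AOR spectral radius reported in [14] for $N=10$ is $0.8221$. We have not computed the terminating parameters for this problem.

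## 4. Conclusion and future work

For a structurally symmetric M-matrix, the spectral radius of the AOR method, minimized over the nonnegative preconditioners (1.2) and over $\gamma$ and $\omega$, is zero. If there is an admissible tree, the trace is the only constraint on the real characteristic polynomial of the preconditioned Jacobi matrix. In view of Remark 2.2, a useful notion of optimality for parameters beyond $[0,1]$ has to involve more than the spectral radius.

Three questions remain open. Our argument does not reach the Gauss–Seidel case $\gamma=\omega=1$. We do not know whether Theorem 2.1, without the sign condition, extends to all symmetric positive definite matrices. Finally, it would be of practical interest to determine how small $\rho(\tilde J)$ can be under a prescribed bound on $\sup_k\|\tilde J^k\|$.
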